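\documentclass[10pt]{article}
\usepackage{amsmath,amsfonts,latexsym}
\usepackage[noend]{algpseudocode}
\usepackage{algorithm}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newenvironment{proof}{{\sc Proof. }}{\hfill$\Box$\vspace{0.1in}}

\title{Short proofs for approximating social welfare among EF1 allocations with two types of agents}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider maximizing the utilitarian social welfare over allocations of indivisible items that are envy-free up to one item,
when every agent has one of two non-negative additive utility functions.
Ma et al.\ (ISAAC 2025) gave a $2$-approximation algorithm for three such agents with unnormalized utilities, matching a known hardness bound.
Their proof takes eight procedures and eleven lemmas.
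We prove the same theorem with three short lemmas.
The algorithm selects one set of items, greedily forms three bundles from it and the remaining items, and lets the agent who is alone in her type choose.
We also give short proofs of their two guarantees for normalized utilities of two types:
ratio $2$ for any number of agents, and ratio $\frac 53$ for three agents.

\medskip\noindent
{\bf Keywords:} Fair allocation; social welfare; EF1; cut and choose; approximation algorithm
\end{abstract}

\section{Introduction}

We revisit the problem of finding a fair allocation of indivisible items with large total utility when the agents are of two types.
Ma, Chen, Chen, Gong, Lin and Zhang~\cite{MCC25} established three approximation guarantees for this problem.
We prove all three, with the same assumptions and ratios, by simpler arguments.

There are $n$ agents $a_1, \ldots, a_n$ and a set $M = \{g_1, \ldots, g_m\}$ of items.
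Agent $a_i$ has a non-negative additive utility function $u_i$, which equals $u$ if she is of the {\em first type} and $v$ if she is of the {\em second type}.
Both types are present.
The functions are {\em normalized} if $u(M) = v(M) = 1$; in the {\em unnormalized} setting this is not required.
An {\em allocation} is a tuple $(A_1, \ldots, A_n)$ of disjoint subsets of $M$, called {\em bundles}.
It is {\em complete} if the bundles cover $M$, and its (utilitarian social) {\em welfare} is $\sum_i u_i(A_i)$.
We write $S \setminus g$ for $S \setminus \{g\}$.

Agent $a_i$ {\em envies} $a_j$ if $u_i(A_i) < u_i(A_j)$.
She {\em strongly envies} $a_j$ if, in addition, $u_i(A_i) < u_i(A_j \setminus g)$ for every $g \in A_j$.
An allocation without strong envy is {\em envy-free up to one item} (EF1).
Let $OPT$ be the largest welfare of an EF1 allocation, and $SOL$ the welfare achieved by the algorithm under discussion.
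An {\em $\alpha$-approximation algorithm} computes, in polynomial time, a complete EF1 allocation with $OPT \le \alpha \cdot SOL$.

\subsection{Related work}

The notion of EF1 is due to Lipton et al.~\cite{LMM04} and Budish~\cite{B11}.
The {\em envy-cycle elimination} (ECE) algorithm of~\cite{LMM04} always finds a complete EF1 allocation,
and Celine and Suksompong~\cite{CS26} studied how its free choices affect the welfare.
For general additive utilities, Barman et al.~\cite{BBS20} gave an $O(\sqrt n)$-approximation algorithm in the normalized setting.
Bu et al.~\cite{BLL25} gave an $n$-approximation algorithm in the unnormalized setting,
and a fully polynomial-time approximation scheme for two agents.

For two types of agents, Ma et al.~\cite{MCC25} obtained ratio $2$ for any $n$ with normalized functions,
ratio $2$ for $n = 3$ with unnormalized functions, and ratio $\frac 53$ for $n = 3$ with normalized functions.
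As they point out, the second ratio matches a hardness bound of~\cite{BLL25}, so no smaller constant is achievable unless P $=$ NP.
That result occupies most of their paper, and we call it the main theorem.
Its proof builds a {\em critical set} of items and distinguishes three cases, using eight procedures and eleven lemmas together with ECE and round-robin.
We know of no other proof.

\subsection{Our contribution and organization of the paper}

Section 2 obtains ratio $2$ for normalized functions directly from ECE, without sorting the items.
Section 3 proves the main theorem, relying on no outside result.
Section 4 reuses a procedure from Section 3 to obtain ratio $\frac 53$ for three agents with normalized functions.
Section 5 concludes.

The simplification of the main theorem comes from replacing critical sets by {\em splittable} sets (Definition~\ref{def:split}).
Some splittable set gives an upper bound on $OPT$,
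and a single greedy partition turns {\em any} splittable set into an EF1 allocation worth half of its bound.
The bundles are formed using $v$ alone and receive their owners only at the end,
so we never need to track envy between the two types along the way.

Several ingredients are borrowed.
From~\cite{MCC25} we take the preference order, the sets $K$ consisting of one item and a prefix of that order,
and the goal of attaining half of $u(K) + v(M \setminus K)$; their third case also divides $K$ between two bundles.
Guessing one item and viewing the rest as a knapsack problem with profits $u - v$ and weights $v$ appears earlier in the two-agent scheme of~\cite{BLL25}.
The bound by a prefix is the classical greedy bound for knapsack~\cite{Dan57}.
Adding the heaviest remaining item to the lightest bundle is Graham's rule~\cite{Gra69},
used for fair division among identical agents in, e.g.,~\cite{BKV18}.
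The last step is the familiar cut-and-choose.

\section{A $2$-approximation for $n$ agents with normalized functions}

As in~\cite{MCC25}, let
\[
X = \{g \in M : u(g) \ge v(g)\}, \qquad Y = M \setminus X.
\]
An item $g$ contributes at most $\max\{u(g), v(g)\}$ to the welfare, so
\begin{equation}
\label{eq:max}
OPT \le u(X) + v(Y).
\end{equation}

We recall the cycle elimination step of~\cite{LMM04}.
If the envy relation of an EF1 allocation has a cycle, give each agent on the cycle the bundle of the next agent, whom she envies.
The collection of bundles is unchanged and no utility decreases, so the allocation remains EF1, while the number of envy pairs drops.
After at most $n^2$ such rotations no cycle is left, and hence some agent is envied by nobody.
Giving her any one item preserves EF1.
Algorithm~\ref{alg:own} only specifies where that item comes from.

\begin{algorithm}[H]
\caption{{\sc ApproxA} for $n$ agents with normalized functions}
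\label{alg:own}
\begin{algorithmic}[1]
\State Start with empty bundles;
\While{(some item is unassigned)}
\State eliminate all envy cycles, and select any agent $a_i$ whom nobody envies;
\State let $S = X$ if $a_i$ is of the first type, and $S = Y$ otherwise;
\State give $a_i$ an unassigned item, taking it from $S$ if possible;
\EndWhile
\State return the allocation.
\end{algorithmic}
\end{algorithm}

\begin{theorem}
\label{thm:norm}
For any number of agents of two types with normalized functions, {\sc ApproxA} returns a complete EF1 allocation with $SOL \ge 1$.
It is therefore a $2$-approximation algorithm.
\end{theorem}
\begin{proof}
By the discussion above, the algorithm returns a complete EF1 allocation in polynomial time, and its rotations never decrease the welfare.
Suppose the last item assigned belongs to $Y$.
Then an item of $Y$ was available in every iteration, so Line 5 gave agents of the second type only items of $Y$.
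Thus every item $g$ increased the welfare by at least $u(g)$ when it was assigned, and $SOL \ge u(M) = 1$.
If the last item belongs to $X$, the symmetric argument gives $SOL \ge v(M) = 1$.
Finally, $OPT \le 2$ by Eq.~(\ref{eq:max}).
\end{proof}

\section{A $2$-approximation for three agents with unnormalized functions}

From now on $n = 3$.
After renaming, $a_1$ has the function $u$, while $a_2$ and $a_3$ have the function $v$.
We call $v(S)$ the {\em weight} of $S$; the words ``heavy'' and ``light'' always refer to $v$.
Let $\Delta = u - v$, and fix an optimal EF1 allocation $(A^*_1, A^*_2, A^*_3)$.
Then
\begin{equation}
\label{eq:opt}
OPT \le u(A^*_1) + v(M \setminus A^*_1) = v(M) + \Delta(A^*_1).
\end{equation}

\begin{definition}
\label{def:split}
A set $K \subseteq M$ is {\em splittable} if $v(K \setminus H) \le v(M \setminus K)$ for some $H \subseteq K$ with $|H| \le 2$.
\end{definition}

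One may always take $H$ to be two heaviest items of $K$, or all of $K$ if $|K| \le 2$.

\subsection{Finding a splittable set that bounds the optimum}

The {\em preference} of an item $g$ is $\rho(g) = u(g)/v(g)$, with $\rho(g) = \infty$ whenever $v(g) = 0$.
Number the items so that $\rho(g_1) \ge \cdots \ge \rho(g_m)$; then $X$ is a prefix of this order.
The {\em candidates} are the empty set and the sets $\{g\} \cup \{g_1, \ldots, g_k\}$ with $g \in M$ and $0 \le k \le |X|$.

\begin{lemma}
\label{lem:find}
Some splittable candidate $K$ satisfies $\Delta(K) \ge \Delta(A^*_1)$.
\end{lemma}
\begin{proof}
If $A^*_1 = \emptyset$, take $K = \emptyset$.
Otherwise let $g$ be a heaviest item of $A^*_1$, and put $Z = A^*_1 \setminus g$ and $t = v(Z)$.
By EF1, each of the three disjoint sets $Z, A^*_2, A^*_3 \subseteq M \setminus g$ weighs at least $t$.
Any item $b$ lies in at most one of them, so $v(M \setminus \{g, b\}) \ge 2t$.
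Consequently,
\begin{equation}
\label{eq:test}
\mbox{if $g, b \in K$ and $v(K \setminus \{g, b\}) \le t$, then $K$ is splittable,}
\end{equation}
because $v(M \setminus K) \ge 2t - t = t$. Here $b = g$ is allowed.

If $v(X \setminus g) \le t$, take $K = X \cup \{g\}$.
It is splittable by Eq.~(\ref{eq:test}), and it maximizes $\Delta$ among all sets containing $g$.

Otherwise let $Q$ be the shortest prefix of $X \setminus g$ with $v(Q) > t$, and let $b$ be its last item.
The candidate $K = Q \cup \{g\}$ is splittable by Eq.~(\ref{eq:test}).
As $v(b) > 0$ and $b \in X$, the number $\lambda = \rho(b) - 1$ is finite and non-negative.
By the preference order, the additive function $f = \Delta - \lambda v = u - \rho(b) v$ is non-negative on the items of $Q$
and non-positive on all other items of $M \setminus g$.
Hence $f(Z) \le f(Q)$, and
\[
\Delta(Z) = f(Z) + \lambda t \le f(Q) + \lambda v(Q) = \Delta(Q).
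\]
Adding $\Delta(g)$ to both sides gives $\Delta(A^*_1) \le \Delta(K)$.
\end{proof}

\subsection{Turning a splittable set into an EF1 allocation}

The procedure in Algorithm~\ref{alg:split} accepts any $K \subseteq M$ and partitions $M$ into three bundles.
Among equally light bundles it prefers the one with fewer items, and then the one with the larger index.
Thus the first two items of Phase 1 go to different bundles, and the first item of Phase 2 goes to $P_3$.

\begin{algorithm}[H]
\caption{{\sc Split}$(K)$ for a partition of $M$ into three bundles}
\label{alg:split}
\begin{algorithmic}[1]
\State Set $P_1 = P_2 = P_3 = \emptyset$;
\For{(each item of $K$, from heaviest to lightest)} \Comment{Phase 1}
\State add it to the lighter of $P_1, P_2$;
\EndFor
\For{(each item of $M \setminus K$, from heaviest to lightest)} \Comment{Phase 2}
\State add it to the lightest of $P_1, P_2, P_3$;
\EndFor
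\State return $(P_1, P_2, P_3)$.
\end{algorithmic}
\end{algorithm}

Let $\mu$ denote the smaller of the weights of $P_1$ and $P_2$ at the end of Phase 1.

\begin{lemma}
\label{lem:split}
For any $K \subseteq M$, the bundles returned by {\sc Split}$(K)$ satisfy the following.
\begin{enumerate}
\parskip=0pt
\item[(a)] Both $P_1$ and $P_2$ weigh at least $\mu$. So does $P_3$, unless $P_3 = M \setminus K$.
\item[(b)] When each agent receives one of the bundles, an agent of the second type whose bundle weighs at least $\mu$ strongly envies nobody.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) Bundles only grow, which settles $P_1$ and $P_2$.
If an item of $M \setminus K$ is added to one of them, then just before that step $P_3$ is at least as heavy as that bundle, and so weighs at least $\mu$.

(b) Let $y$ be the last item added to a non-empty bundle $P_i$.
If $y$ was added in Phase 1, then $v(P_i \setminus y) \le \mu$.
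If it was added in Phase 2, then $P_i \setminus y$ was a lightest bundle at that time, so it is no heavier than any final bundle.
In both cases the agent values her own bundle at least as much as $P_i \setminus y$.
\end{proof}

Algorithm~\ref{alg:main} is the complete algorithm.

\begin{algorithm}[H]
\caption{{\sc ApproxB} for three agents with unnormalized functions}
\label{alg:main}
\begin{algorithmic}[1]
\State Find a splittable candidate $K$ with the largest $\Delta(K)$;
\State compute $(P_1, P_2, P_3) =$ {\sc Split}$(K)$;
\State offer $P_1$ and $P_2$ to $a_1$, and offer $P_3$ as well if $|P_3| \ge 2$;
\State give $a_1$ an offered bundle that she values most, and give the other two bundles to $a_2$ and $a_3$.
\end{algorithmic}
\end{algorithm}

\begin{lemma}
\label{lem:half}
For any splittable set $K$, Lines 2--4 of {\sc ApproxB} produce a complete EF1 allocation $(A_1, A_2, A_3)$ with
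\[
u(A_1) \ge \tfrac 12 u(K) \quad \mbox{and} \quad v(A_2) + v(A_3) \ge \tfrac 12 v(M \setminus K).
\]
\end{lemma}
\begin{proof}
Agent $a_1$ strongly envies nobody, because a bundle not offered to her has at most one item.
By Lemma~\ref{lem:split}, it remains to check an agent of the second type who holds $P_3 = M \setminus K$.
In this case $P_1 \cup P_2 = K$.
Let $H$ consist of the first $\min\{2, |K|\}$ items of Phase 1.
For $i = 1, 2$, the bundle $P_i$ contains at most one item of $H$, and
$v(P_i \setminus H) \le v(K \setminus H) \le v(P_3)$ since $K$ is splittable.
So the allocation is EF1.

The first inequality follows from $K \subseteq P_1 \cup P_2$, and the second is immediate if $A_1 \subseteq K$.
Otherwise the last item $y$ of $A_1$ was added in Phase 2, and therefore
\[
v(A_1 \setminus y) \le \min\{v(A_2), v(A_3)\}.
\]
Let $h$ be the first item of Phase 2, which is also the first item of $P_3$.
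Since $a_1$ can take $P_3$ only if it has a second item, $h \ne y$.
Thus $h$ lies in $A_1 \setminus y$, $A_2$ or $A_3$, and in each case
\[
v(y) \le v(h) \le \max\{v(A_2), v(A_3)\}.
\]
Adding the last two displays gives $v(A_1) \le v(A_2) + v(A_3)$.
Hence $v(A_2) + v(A_3) \ge \frac 12 v(M) \ge \frac 12 v(M \setminus K)$.
\end{proof}

\begin{theorem}
\label{thm:main}
For three agents of two types with unnormalized functions, {\sc ApproxB} is a $2$-approximation algorithm.
It uses $O(m^2)$ arithmetic operations and comparisons.
\end{theorem}
\begin{proof}
The output is complete and EF1 by Lemma~\ref{lem:half}.
Eq.~(\ref{eq:opt}) and Lemmas~\ref{lem:find} and~\ref{lem:half} give
\[
OPT \le v(M) + \Delta(K) = u(K) + v(M \setminus K) \le 2 \cdot SOL.
\]
For each item $g$, scan the candidates in increasing order of $k$, maintaining $v(K)$, $\Delta(K)$ and the two heaviest items.
This costs $O(1)$ operations for each of the $O(m^2)$ candidates.
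Sorting and the one call to {\sc Split} cost $O(m \log m)$.
\end{proof}

\subsection{An instance on which ratio $2$ is tight}

Consider the following four items, where $0 < \epsilon < 1$.
\begin{center}
\begin{tabular}{r|cccc}
 & $g_1$ & $g_2$ & $g_3$ & $g_4$\\
\hline
$a_1$ & $1$ & $1$ & $0$ & $0$\\
$a_2, a_3$ & $\epsilon$ & $\epsilon$ & $\epsilon$ & $\epsilon$
\end{tabular}
\end{center}
The allocation $(\{g_1, g_2\}, \{g_3\}, \{g_4\})$ is EF1 and has welfare $2 + 2\epsilon$.
{\sc ApproxB} selects $K = \{g_1, g_2\}$ and separates these two items, so $SOL \le 1 + 3\epsilon$.
Thus $OPT/SOL$ tends to $2$ as $\epsilon \to 0$.

\section{A $\frac 53$-approximation for three agents with normalized functions}

Let $W = u(X) + v(Y)$ be the upper bound in Eq.~(\ref{eq:max}).
If $W \le \frac 53$, then Theorem~\ref{thm:norm} already suffices.
Otherwise we apply {\sc Split} to $Y$, as in Algorithm~\ref{alg:norm}.

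\begin{algorithm}[H]
\caption{{\sc ApproxC} for three agents with normalized functions}
\label{alg:norm}
\begin{algorithmic}[1]
\If{($W \le \frac 53$)}
\State return the output of {\sc ApproxA};
\Else
\State compute $(P_1, P_2, P_3) =$ {\sc Split}$(Y)$;
\State give $a_1$ a bundle that she values most, and give the other two to $a_2$ and $a_3$.
\EndIf
\end{algorithmic}
\end{algorithm}

\begin{theorem}
\label{thm:53}
For three agents of two types with normalized functions, {\sc ApproxC} returns a complete EF1 allocation with $SOL \ge \frac 35 W$.
It is therefore a $\frac 53$-approximation algorithm.
\end{theorem}
\begin{proof}
If $W \le \frac 53$, the claim follows from Theorem~\ref{thm:norm}.
Suppose $W > \frac 53$.
Then $u(X)$ and $v(Y)$ both exceed $\frac 23$, so $u(Y)$ and $v(X)$ are both less than $\frac 13$.
Let $B$ be the heavier of $P_1, P_2$ at the end of Phase 1.
Then $v(B) + \mu = v(Y)$ and $v(B) > \frac 13$.
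Since $P_3 \subseteq X$ is always lighter than $B$, Phase 2 adds nothing to $B$.

Agent $a_1$ envies nobody, so $u(A_1) \ge \frac 13 > u(Y) \ge u(B)$, and she does not take $B$.
If $P_3 = X$, she takes $P_3$, as $u(X) > \frac 23$.
By Lemma~\ref{lem:split}(a), the bundles of $a_2$ and $a_3$ therefore both weigh at least $\mu$, and by Lemma~\ref{lem:split}(b) the allocation is EF1.
One of these two bundles is $B$, so
\[
SOL \ge \tfrac 13 + v(B) + \mu = \tfrac 13 + v(Y) \ge W - \tfrac 23 > \tfrac 35 W.
\]
The last two steps use $u(X) \le 1$ and $W > \frac 53$.
\end{proof}

This analysis is also tight.
Take two items with $u(g_1) = \frac 23$, $u(g_2) = \frac 13$, $v(g_1) = 0$ and $v(g_2) = 1$, so that $OPT = W = \frac 53$.
{\sc ApproxA} may give $g_2$ to $a_2$ and then $g_1$ to $a_3$, for a welfare of $1$.

\section{Conclusion}

We have given short proofs of the three approximation guarantees of~\cite{MCC25} for two types of agents.
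The ratios are unchanged.
Both results for three agents now rest on one greedy partition, followed by a choice of $a_1$.

It would be interesting to extend the argument of Section 3 to one agent of the first type and arbitrarily many of the second.
The items outside $K$ would then have to fill several bundles, and their total weight alone does not show whether this is possible.

\end{document}
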